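# The Exact Limiting Accuracy of a Stochastic Trust Region Algorithm with Normalized Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sharp analysis is given of the TRish algorithm of Curtis, Scheinberg, and Shi. Under the assumptions of their main theorem, the expected optimality gap is shown to converge linearly to a neighborhood of zero for every choice of the normalization parameters, and over the largest possible range of stepsizes. The worst-case size of this neighborhood in the small-stepsize limit is determined exactly, including the constant, for all but finitely many noise levels. Under bounded variance there are no exceptional levels. Under a strong growth condition, linear convergence to the optimal value is proved for all normalization parameters, and a sharp threshold is identified beyond which the number of iterations can be exponential in the reciprocal of the stepsize. The analysis rests on an optimal moment inequality for the TRish step.

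## 1 Introduction

The stochastic gradient (SG) method owes its simple convergence theory to the fact that its step is linear in an unbiased gradient estimate; see [3]. Normalizing the step can make the method easier to tune, but it introduces bias. The TRish algorithm of Curtis, Scheinberg, and Shi [5] is a compromise. Given $\gamma_1>\gamma_2>0$, it normalizes only those stochastic gradients whose norms lie in $[1/\gamma_1,1/\gamma_2]$.

The main result of that paper [5, Theorem 1] concerns an $L$-smooth objective that satisfies the Polyak-Łojasiewicz (P-L) condition with constant $c$, and unbiased estimates with second moment at most $M_1+M_2\|\nabla f\|^2$. Let $h_1=\frac12\sqrt{M_1}$ and $h_2=h_1+\sqrt{M_2}$. If $\gamma_1-h_2(\gamma_1-\gamma_2)>0$ and the stepsize $\alpha$ is small, the theorem gives a bound on the expected optimality gap that converges linearly to
$$\frac{h_1(\gamma_1-\gamma_2)}{c\,(\gamma_1-h_2(\gamma_1-\gamma_2))}+O(\alpha).\tag{1.1}$$
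For large noise, the hypothesis forces $\gamma_1\approx\gamma_2$, so the algorithm is essentially SG. Moreover, the first term of (1.1) does not vanish with $\alpha$, and the theorem does not indicate how much of it is unavoidable.

In this paper, we remove the restriction on $(\gamma_1,\gamma_2)$ and replace the first term of (1.1) by the correct one. Our results are the following.

1. For all $\gamma_1>\gamma_2>0$, linear convergence to a neighborhood holds for every $\alpha<2/(\gamma_2LM_2)$. It can fail for every other stepsize (Theorems 3.6 and 3.8).

2. As $\alpha\to0$, the worst-case asymptotic gap is at most $r_*^2/(2c)$, where $r_*$ is the largest root of an explicit scalar equation. This value is exact for all but finitely many $M_1$, and for all $M_1$ if $M_2=1$ (Theorem 3.8). In the latter case,
$$r_*\le\min\left\{\frac{\gamma_1M_1}{4},\ \ \frac{\gamma_1-\gamma_2}{\gamma_1+\gamma_2}\sqrt{M_1},\ \ \frac1{\gamma_2}-\frac1{\gamma_1}\right\}.\tag{1.2}$$

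3. If $M_1=0$ and $\alpha$ is small, the gap converges linearly to zero for all $\gamma_1>\gamma_2>0$. The rate has the same order in $\alpha$ as for SG if $\frac{\gamma_1-\gamma_2}{\gamma_1+\gamma_2}\sqrt{M_2-1}<1$. It can be exponentially slow if this quantity exceeds $1$ (Theorem 3.9).

Two later papers are closest to ours. For bounded variance, i.e., $M_2=1$, Curtis and Shi [6, Theorem 4.4] removed the restriction on $\gamma_1/\gamma_2$. Bellavia, Morini, and Rebegoldi [2, Theorem 2.2] improved their asymptotic bound to
$$\left(\frac{\gamma_1^2}{\gamma_2^2}-1+\frac{\alpha L\gamma_1^2}{\gamma_2}\right)\frac{M_1}{c}\quad\text{for}\quad\alpha<\frac{\gamma_2}{2\gamma_1^2L}.\tag{1.3}$$
For $M_1=0$, they proved linear convergence when $(\gamma_2/\gamma_1)^2>1-1/(4M_2)$ [2, Theorem 2.3]. These results and (1.1) are the best guarantees for TRish known to us. For small noise, the limits of (1.1) and (1.3) as $\alpha\to0$ have orders $\sqrt{M_1}$ and $M_1$, whereas the true order is $M_1^2$. For large noise, (1.1) does not apply and (1.3) is unbounded, whereas the true value is bounded.

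Related questions have been studied for gradient clipping. Its bias is examined in [4], and Koloskova, Hendrikx, and Stich [11] showed that the attainable gradient norm for variance $\sigma^2$ and threshold $a$ is $\min\{\sigma,\sigma^2/a\}$ up to constant factors. The first two terms in (1.2) are counterparts of that estimate. Our use of skewed noise on a scalar quadratic follows [11] and the first example in [5]. Lobanov and Koloskova [12] analyze clipping under strong growth with batch size proportional to $M_2-1$, and [1] treats general biased gradients under the P-L condition. Our moment inequality belongs to the tradition of the mean-median inequality [8] and Scarf's bound [13]. We also use exponential Lyapunov functions in the manner of Hajek [7], and the known mechanism by which rare large jumps carry a process out of a basin of attraction [10].

We recall the algorithm and exhibit its worst noise distributions in §2, prove our results in §3, compare the bounds numerically in §4, and conclude in §5. We write $\|\cdot\|$ for the Euclidean norm and $t_+=\max\{t,0\}$.

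## 2 Algorithm

We consider the minimization of $f:\mathbb R^n\to\mathbb R$, typically an expectation or a finite sum, using only random estimates of $\nabla f$.

### 2.1 Algorithm Description

Given $\gamma_1>\gamma_2>0$, define
$$a=\frac1{\gamma_1},\qquad b=\frac1{\gamma_2},\qquad d=b-a,\qquad\rho=\frac{\gamma_1-\gamma_2}{\gamma_1+\gamma_2}=\frac d{a+b}.$$
Let $\phi:\mathbb R\to\mathbb R$ be the odd function that equals $t/a$ on $[0,a]$, equals $1$ on $[a,b]$, and equals $t/b$ on $[b,\infty)$. It is nondecreasing and $\gamma_1$-Lipschitz. Set $T(g)=\phi(\|g\|)g/\|g\|$, with $T(0)=0$. Thus $T(g)$ is a multiple of $g$ by a factor in $[\gamma_2,\gamma_1]$.

> **Algorithm TRish** [5]. Given $x_1$ and $\alpha>0$, for $k=1,2,\dots$, draw an estimate $g_k$ of $\nabla f(x_k)$ and set $x_{k+1}=x_k-\alpha T(g_k)$.

The parameters are constant everywhere except in §3.4.

The limiting accuracy of the algorithm depends on how much variance is needed to cancel the expected step when the gradient has norm $\beta$. To describe this, let $s_\beta=\beta/(d-\beta)$ for $\beta\in(0,d)$, let $V(0)=0$, and define
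$$V(\beta)=\begin{cases}\displaystyle\min_{s\in[s_\beta,1]}\Big(a\sqrt s+\frac\beta{\sqrt s}\Big)^2&\text{if }0<\beta\le d/2,\\[2mm] s_\beta\,(a+\beta)^2&\text{if }d/2\le\beta<d.\end{cases}\tag{2.1}$$
The minimizer in (2.1) is the point of $[s_\beta,1]$ nearest to $\beta/a$. Hence, for $\beta\in[0,d)$,
$$V(\beta)=\begin{cases}4a\beta&\text{if }\beta\le\min\{a,\,d-a\},\\ (a+\beta)^2&\text{if }a\le\beta\le d/2,\\ \beta(b-\beta)^2/(d-\beta)&\text{if }d-a\le\beta\le d/2,\\ \beta(a+\beta)^2/(d-\beta)&\text{if }d/2\le\beta.\end{cases}\tag{2.2}$$

**Example 2.1.** For $\beta\in(0,d/2]$, let $s$ attain the minimum in (2.1) and define
$$X_\beta=\begin{cases}-as&\text{with probability }1/(1+s),\\ a+\beta+\beta/s&\text{with probability }s/(1+s).\end{cases}$$
The first value lies in $[-a,0]$ since $s\le1$, and the second lies in $[a,b]$ since $s\ge s_\beta$. For $\beta\in(d/2,d)$, let $X_\beta=-a$ with probability $\beta/d$, and $X_\beta=bs_\beta>b$ otherwise. In both cases, direct calculation gives
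$$\mathbb E[X_\beta]=\beta,\qquad\operatorname{Var}(X_\beta)=V(\beta),\qquad\mathbb E[\phi(X_\beta)]=0.$$

So variance $V(\beta)$ suffices to stall the algorithm in expectation. We show next that no smaller variance does, in any dimension, and that no amount of noise does when $\beta\ge d$.

## 3 Convergence Analysis

Let $\mathbb E_k$ denote expectation conditioned on the history of the algorithm up to $x_k$. We use the assumptions of [5], except that $M_1=0$ is also allowed.

**Assumption 1.** The function $f$ is continuously differentiable, $f_*=\inf f$ is finite, and, for some $L>0$,
$$f(x+h)\le f(x)+\nabla f(x)^Th+\tfrac12L\|h\|^2\quad\text{for all }x,h\in\mathbb R^n.\tag{3.1}$$

**Assumption 2.** There are $M_1\ge0$ and $M_2\ge1$ such that, for all $k$,
$$\mathbb E_k[g_k]=\nabla f(x_k)\quad\text{and}\quad\mathbb E_k[\|g_k\|^2]\le M_1+M_2\|\nabla f(x_k)\|^2.$$

A value $M_2<1$ can always be replaced by $1$. Taking $h=-\nabla f(x)/L$ in (3.1) gives
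$$\|\nabla f(x)\|^2\le2L(f(x)-f_*).\tag{3.2}$$
Throughout, we write
$$G_k=f(x_k)-f_*,\qquad m_k=\|\nabla f(x_k)\|,\qquad D_k=\nabla f(x_k)^T\mathbb E_k[T(g_k)],$$
as well as
$$v(m)=M_1+(M_2-1)m^2\quad\text{and}\quad\lambda=\rho\sqrt{M_2-1}.$$
Thus $v(m_k)$ bounds the conditional variance of $g_k$. We begin with some properties of $V$.

**Lemma 3.1.** *The function $V$ is a continuous increasing bijection from $[0,d)$ onto $[0,\infty)$. Its inverse $B$ satisfies*
$$B(w)\le\min\{w/(4a),\ \rho\sqrt w,\ d\}\quad\text{for all }w\ge0.$$

*Proof.* Continuity, and divergence as $\beta\uparrow d$, follow from (2.1) and (2.2). Strict monotonicity is evident except on the third piece of (2.2). There, $V(\beta)/\beta=(a+y)^2/y$ with $y=d-\beta\le a$, and this expression is nonincreasing in $y$.

The arithmetic-geometric mean inequality applied to (2.1) gives $V(\beta)\ge4a\beta$. Next, note that $\sqrt{\beta(d-\beta)}\le d/2$ and $1/\rho=1+2a/d$. For $\beta\le d/2$ and $\beta\ge d/2$, respectively, it follows that
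$$\frac{\sqrt{V(\beta)}}\beta\ge\frac a{\sqrt{\beta(d-\beta)}}+1\ge\frac1\rho\qquad\text{and}\qquad\frac{\sqrt{V(\beta)}}\beta=\frac{a+\beta}{\sqrt{\beta(d-\beta)}}\ge\frac1\rho.$$
Inverting these bounds completes the proof. ∎

The next lemma is our moment inequality. Its case $\beta=m$ shows that Example 2.1 is extremal. The case $\beta<m$ will provide the rate of convergence.

**Lemma 3.2.** *Let $X$ be a real random variable with mean $m$ and finite variance $\sigma^2$. If $0<\beta\le m$ and $\mathbb E[\phi(X)]\le\gamma_2(m-\beta)$, then $\beta<d$ and $\sigma^2\ge V(\beta)$.*

*Proof.* Let $\psi(x)=b\phi(x)-x$, so that the hypothesis reads $\mathbb E[\psi(X)]\le-\beta$. We have $|\psi|\le d$, along with
$$\psi(x)\ge\max\{(d/a)x,\,-d\}\ \text{ for }x\le a,\qquad\psi(x)=(b-x)_+\ \text{ for }x>a.$$
Define $p=\mathbb P[X>a]$, $q=1-p$, $t=\beta/d$, and $u=\operatorname{Cov}(X,\mathbf 1_{X>a})$. Then $u\le\sigma\sqrt{pq}$ by the Cauchy-Schwarz inequality. Since $\mathbb E[X\mathbf 1_{X>a}]=pm+u$ and $\mathbb E[X\mathbf 1_{X\le a}]=qm-u$, taking expectations over the two events gives
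$$-\beta\ge\max\{(d/a)(qm-u),\,-qd\}+\max\{p(b-m)-u,\,0\}.$$
Select one term from each maximum, and use $qd-pa=qb-a$. This yields $q\ge t$ and
$$u\ge qm+at,\tag{3.3}$$
$$bu\ge a\beta+abp+(qb-a)m,\tag{3.4}$$
$$u\ge\beta+pb-qd-pm.\tag{3.5}$$
By (3.3), $u>0$, so $0<p<1$. Therefore $t\le q<1$, which proves $\beta<d$. Note that $s_\beta=t/(1-t)$.

*Case 1: $p\le t$.* Here $q\ge\max\{t,1-t\}$, so $pq\le t(1-t)$. By (3.3) and $m\ge\beta$,
$$\sigma\ge\frac{\max\{t,1-t\}\beta+at}{\sqrt{t(1-t)}}=\sqrt{s_\beta}\,\big(a+\max\{\beta,\,d-\beta\}\big).$$
If $\beta\ge d/2$, the square of the right-hand side is $V(\beta)$. If $\beta\le d/2$, it is the value at $s=s_\beta$ of the function minimized in (2.1).

In the remaining cases $t<p\le1-t$. Consequently $\beta<d/2$, $pq\ge t(1-t)$, and $p/q\ge s_\beta$.

*Case 2: $p>t$ and $qb<a$.* Add $q$ times (3.4) to $(a-qb)$ times (3.3). The terms in $m$ cancel, and division by $a$ gives
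$$u\ge bpq+t(qd+a-qb)=bpq+atp.$$
Hence
$$\sigma\ge b\sqrt{pq}+at\sqrt{p/q}\ge\sqrt{s_\beta}\,\big(b(1-t)+at\big)=\sqrt{s_\beta}\,(a+d-\beta),$$
which again corresponds to $s=s_\beta$ in (2.1).

*Case 3: $t<p\le\frac12$ and $qb\ge a$.* Using $m\ge\beta$ in (3.4) gives $u\ge ap+\beta q$. Thus $\sigma\ge a\sqrt s+\beta/\sqrt s$ with $s=p/q\in[s_\beta,1]$.

*Case 4: $p>t$, $p>\frac12$, and $qb\ge a$.* Add $p$ times (3.4) to $(qb-a)$ times (3.5). The terms in $m$ cancel. Using $pa+qb-a=qd$ and dividing by $d$, we obtain
$$u\ge q(a+\beta)+(p-q)qb.$$
Since $qb\ge a$ and $qb\ge td=\beta$, we have $qb\ge\frac12(a+\beta)$, and so $u\ge\frac12(a+\beta)$. Therefore $\sigma\ge2u\ge a+\beta$, which corresponds to $s=1$ in (2.1). ∎

A random sign transfers this scalar inequality to $\mathbb R^n$ without loss.

**Lemma 3.3.** *Under Assumption 2, let $B_k=B(v(m_k))$. Then, for all $k$,*
$$D_k\ge\gamma_2m_k(m_k-d)\qquad\text{and}\qquad D_k\ge\begin{cases}\gamma_2m_k(m_k-B_k)&\text{if }m_k>B_k,\\ \gamma_1m_k(m_k-B_k)&\text{if }m_k\le B_k.\end{cases}\tag{3.6}$$
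*In addition, for any $\gamma\in[\gamma_2,\gamma_1]$,*
$$\mathbb E_k[\|T(g_k)\|^2]\le A+\gamma^2M_2m_k^2,\quad\text{where}\quad A=1-\gamma^2/\gamma_1^2+\gamma^2M_1.\tag{3.7}$$

*Proof.* For (3.6), we may assume $m_k>0$. Let $X=S\|g_k\|$, where, given $g_k\ne0$, the auxiliary sign $S\in\{-1,1\}$ has mean $\nabla f(x_k)^Tg_k/(m_k\|g_k\|)$. Set $X=0$ if $g_k=0$. Then
$$\mathbb E_k[X]=m_k,\qquad\mathbb E_k[X^2]=\mathbb E_k[\|g_k\|^2],\qquad m_k\,\mathbb E_k[\phi(X)]=D_k,$$
where the last identity holds because $\phi$ is odd. In particular, $X$ has conditional variance at most $v(m_k)$. The first bound in (3.6) follows from $\psi\ge-d$.

Suppose that $m_k>B_k$ and $\mathbb E_k[\phi(X)]<\gamma_2(m_k-B_k)$. Then Lemma 3.2 applies with some $\beta\in(B_k,m_k]$. It gives $v(m_k)\ge V(\beta)>V(B_k)=v(m_k)$, a contradiction.

If $m_k\le B_k$, apply the same argument to $X+h$ for any $h>B_k-m_k$. This gives $\mathbb E_k[\phi(X+h)]\ge0$, and hence $\mathbb E_k[\phi(X)]\ge-\gamma_1h$. Letting $h\downarrow B_k-m_k$ proves (3.6).

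Finally, inspection of the three pieces of $\phi$ shows that $\phi(t)^2-\gamma^2t^2\le1-\gamma^2a^2$ for all $t\ge0$. With Assumption 2, this proves (3.7). ∎

In §§3.1–3.4, we also require the P-L condition.

**Assumption 3.** For some $c\in(0,L]$, one has $2c(f(x)-f_*)\le\|\nabla f(x)\|^2$ for all $x\in\mathbb R^n$.

By (3.2), the inequality $c\le L$ is automatic for nonconstant $f$.

### 3.1 P-L Condition and Constant Parameters

By Lemma 3.3, the expected step is a descent direction whenever $m_k$ exceeds
$$r_*=\max\{\beta\in[0,d):\ V(\beta)\le M_1+(M_2-1)\beta^2\}.\tag{3.8}$$
The maximum exists by Lemma 3.1. If $M_2=1$, then $r_*=B(M_1)$, and the same lemma gives (1.2).

To quantify the descent, call a pair $(r,\theta)\in[0,\infty)\times(0,1]$ *admissible* if
$$m-B(v(m))\ge\theta(m-r)\quad\text{for all }m\ge r.$$
Admissibility places no restriction on the algorithm, since such pairs always exist.

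**Lemma 3.4.** *The following pairs are admissible:*

- *(a) $(d,1)$;*
- *(b) $(r_*,1)$, if $M_2=1$;*
- *(c) $\big(\rho\sqrt{M_1/(1-\lambda^2)},\ 1-\lambda\big)$, if $\lambda<1$;*
- *(d) $(r,\theta)$ for any $r>r_*$, with $\theta=\inf_{m\ge r}\{1-B(v(m))/m\}$.*

*Moreover, under Assumption 2, every admissible pair satisfies*
$$D_k\ge\gamma_2\theta\,m_k(m_k-r)-\omega\,\mathbf 1_{m_k\le r},\quad\text{where}\quad\omega=\min\{\gamma_1r^2/4,\ r\}.\tag{3.9}$$

*Proof.* Parts (a) and (b) are immediate. For (c), Lemma 3.1 gives $B(v(m))\le(\rho^2M_1+\lambda^2m^2)^{1/2}$. The right-hand side is $\lambda$-Lipschitz in $m$ and has the stated $r$ as a fixed point. For (d), the function $1-B(v(m))/m$ is continuous and positive on $[r,\infty)$ and tends to $1$. Hence $\theta>0$, and $m-B(v(m))\ge\theta m\ge\theta(m-r)$.

If $m_k>r$, then (3.9) follows directly from (3.6). If $m_k\le r$, then $B_k\le B(v(r))\le r$. In that case (3.6) gives both $D_k\ge-\gamma_1m_k(r-m_k)\ge-\gamma_1r^2/4$ and $D_k\ge-\gamma_2dm_k\ge-r$. Since $m_k(m_k-r)\le0$, inequality (3.9) follows. ∎

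Inserting (3.9) into the usual recursion for $\mathbb E[G_k]$ would lose the exact constant. We therefore use a Lyapunov function that gives little weight to points inside the target sublevel set. For $r\ge0$ and $\epsilon\in(0,1)$, define on $z\ge0$
$$\big(\Phi(z),\tau(z)\big)=\begin{cases}\big(\epsilon z^2,\ \epsilon\big)&\text{if }(1-\epsilon)z\le r,\\[1mm] \Big((z-r)^2+\dfrac{\epsilon r^2}{1-\epsilon},\ 1-\dfrac rz\Big)&\text{otherwise.}\end{cases}$$
Then $\Phi$ is continuously differentiable and increasing, with $\Phi'(z)=2z\tau(z)$. The next lemma shows that this transformation preserves the constant $L$ in (3.1).

**Lemma 3.5.** *One has $(z-r)_+^2\le\Phi(z)\le z^2$ for all $z\ge0$. Under Assumption 1, with $z(x)=\sqrt{2c(f(x)-f_*)}$, one has for all $x,h\in\mathbb R^n$ that*
$$\Phi(z(x+h))\le\Phi(z(x))+2c\Big(\tau(z(x))\,\nabla f(x)^Th+\tfrac12L\|h\|^2\Big).$$

*Proof.* If $(1-\epsilon)z\le r$, then $(z-r)_+\le\epsilon z$, which gives the lower bound. On the other branch the lower bound is clear.

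The function $z^2-\Phi(z)$ is a Huber function [9]. It vanishes at zero, and its derivative $2\min\{(1-\epsilon)z,r\}$ is nonnegative and nondecreasing. This gives the upper bound. It also shows that $y\mapsto\|y\|^2-\Phi(\|y\|)$ is convex on $\mathbb R^{n+1}$, with gradient $2(1-\tau(\|y\|))y$. The gradient inequality for this function reads
$$\Phi(\|y+w\|)\le\Phi(\|y\|)+2\tau(\|y\|)\,y^Tw+\|w\|^2.\tag{3.10}$$
Now choose
$$y=\Big(\sqrt{c/L}\,\nabla f(x),\ \sqrt{z(x)^2-(c/L)\|\nabla f(x)\|^2}\Big)\quad\text{and}\quad w=\big(\sqrt{cL}\,h,\ 0\big).$$
The last coordinate of $y$ is real by (3.2). We have $\|y\|=z(x)$, $y^Tw=c\nabla f(x)^Th$, and $\|w\|^2=cL\|h\|^2$. Thus (3.1) says that $z(x+h)\le\|y+w\|$. The result follows from (3.10) and the monotonicity of $\Phi$. ∎

We can now state our main theorem.

**Theorem 3.6.** *Under Assumptions 1, 2, and 3, let $\gamma_1>\gamma_2>0$ be arbitrary, let $(r,\theta)$ be admissible, and let $\gamma\in[\gamma_2,\gamma_1]$. Suppose that TRish is run with a stepsize $\alpha>0$ such that*
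$$\eta:=\frac{\alpha L\gamma^2M_2}{2\gamma_2\theta}<1.\tag{3.11}$$
*With $A$ from (3.7) and $\omega$ from (3.9), define*
$$\kappa=2c\alpha\gamma_2\theta(1-\eta)^2\quad\text{and}\quad\Delta=\frac1{c(1-\eta)^2}\left(\frac{2\eta r^2}{1-\eta}+\frac{4\eta\omega+\alpha LA}{4\gamma_2\theta}\right).$$
*Then $\kappa\in(0,1)$, $\Delta=O(\alpha)$ as $\alpha\to0$, and, for all $k$,*
$$\mathbb E\left[\Big(\sqrt{G_k}-\frac r{\sqrt{2c}}\Big)_+^2\right]\le(1-\kappa)^{k-1}G_1+\Delta.\tag{3.12}$$
*Consequently,*
$$\mathbb E[f(x_k)]-f_*\le\left(\frac r{\sqrt{2c}}+\sqrt{(1-\kappa)^{k-1}G_1+\Delta}\right)^2.\tag{3.13}$$

*Proof.* Since $c\le L$, $\theta\le1$, $\gamma\ge\gamma_2$, and $M_2\ge1$, we have $\kappa\le4\eta(1-\eta)^2<1$. The order of $\Delta$ is clear. Choose $\epsilon=\eta(2-\eta)$, so that $1-\epsilon=(1-\eta)^2$ and $\eta<\epsilon<2\eta$. Let $z_k=\sqrt{2cG_k}$. Assumption 3 gives $z_k\le m_k$, so $\tau(z_k)=\epsilon$ whenever $m_k\le r$.

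Apply Lemma 3.5 with $h=-\alpha T(g_k)$, and use (3.7) and (3.9). This gives
$$\mathbb E_k[\Phi(z_{k+1})]\le\Phi(z_k)-2c\alpha\gamma_2\theta\,Q(m_k,z_k)+2c\alpha\big(2\eta\omega+\tfrac12\alpha LA\big),\tag{3.14}$$
where $Q(m,z)=\tau(z)\,m(m-r)-\eta m^2$. We claim that
$$Q(m,z)\ge(1-\epsilon)\Phi(z)-\frac{4\eta r^2}{1-\eta}\quad\text{for all }m\ge z\ge0.\tag{3.15}$$

Suppose first that $(1-\epsilon)z\le r$. Then $\tau(z)=\epsilon$ and $(1-\epsilon)\Phi(z)\le\epsilon rz\le\epsilon rm$. Hence
$$Q(m,z)-(1-\epsilon)\Phi(z)\ge\eta(1-\eta)m^2-2\epsilon rm\ge-\frac{\epsilon^2r^2}{\eta(1-\eta)}\ge-\frac{4\eta r^2}{1-\eta}.$$

Suppose next that $(1-\epsilon)z>r$. Then $\tau=\tau(z)>\epsilon>\eta$ and $r=(1-\tau)z$. For $m\ge z$,
$$\partial_mQ(m,z)=2(\tau-\eta)m-\tau r\ge z(\tau+\tau^2-2\eta)\ge z(\epsilon+\eta^2-2\eta)=0.$$
Therefore $Q(m,z)\ge Q(z,z)=(z-r)^2-\eta z^2$. Young's inequality gives $z^2\le(2-\eta)(z-r)^2+\frac{2-\eta}{1-\eta}r^2$, so
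$$Q(m,z)\ge(1-\epsilon)(z-r)^2-\frac{\epsilon r^2}{1-\eta}=(1-\epsilon)\Phi(z)-\epsilon r^2-\frac{\epsilon r^2}{1-\eta}.$$
Since $\epsilon<2\eta$, this proves (3.15).

Substituting (3.15) into (3.14) yields
$$\mathbb E_k[\Phi(z_{k+1})]\le(1-\kappa)\Phi(z_k)+2c\kappa\Delta.$$
By induction, $\mathbb E[\Phi(z_k)]\le(1-\kappa)^{k-1}\Phi(z_1)+2c\Delta$. The bounds on $\Phi$ in Lemma 3.5 now give (3.12), and Minkowski's inequality gives (3.13). ∎

For every $\delta>0$, inequality (3.13) implies
$$\mathbb E[f(x_k)]-f_*\le(1+\delta)\frac{r^2}{2c}+\Big(1+\frac1\delta\Big)\Big(\Delta+(1-\kappa)^{k-1}G_1\Big).$$
As in [5, Theorem 1], the bound consists of a constant, a term of order $\alpha$, and a geometrically decaying term. Here, however, $(\gamma_1,\gamma_2)$ is unrestricted, and the constant can be made arbitrarily close to $r_*^2/(2c)$.

When $M_2=1$, the single choice $(r,\theta,\gamma)=(r_*,1,\gamma_2)$ covers all $\alpha<2/(\gamma_2L)$ and gives $\kappa=2c\alpha\gamma_2+O(\alpha^2)$. This contraction is optimal to first order. Indeed, with exact gradients on $f(x)=\frac12cx^2$, the gap is multiplied by $(1-c\alpha\gamma_2)^2$ whenever $m_k\ge b$, which holds for arbitrarily many iterations from a distant starting point.

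The theorem also improves (1.3) at every stepsize for which that bound applies. Let $M_2=1$ and $R=\gamma_1/\gamma_2$, and take $(r,\theta,\gamma)=(r_*,1,\gamma_1)$. The stepsize condition in (1.3) is then $\eta<\frac14$, and the bound there equals $(R^2-1+2\eta)M_1/c$. Using $\omega\le\gamma_1r_*^2/4$, $r_*^2\le\rho^2M_1$, and $4R\rho^2\le(R-1)^2$, we see that the limit of (3.13) is at most
$$\frac{r_*^2}c+2\Delta\le\frac{4Rr_*^2+2\eta M_1}c\le\big((R-1)^2+2\eta\big)\frac{M_1}c.$$

### 3.2 P-L Condition and Matching Lower Bounds

Fix $(\gamma_1,\gamma_2,L,c,M_1,M_2)$ and define the worst-case asymptotic gap by
$$\mathcal G(\alpha)=\sup\ \limsup_{k\to\infty}\ \mathbb E[G_k].$$
The supremum runs over all dimensions, starting points, objectives, and gradient estimates that satisfy Assumptions 1–3.

Example 2.1 alone does not bound $\mathcal G$ from below, because the iterates may leave a point at which the expected step vanishes. The following construction keeps them away from the minimizer.

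**Lemma 3.7.** *Suppose that $0<\beta'<\beta<d$ and $V(\beta)<v(\beta)$. Let $f(x)=\frac12cx^2$ on $\mathbb R$. There exist $x_1$ and $\nu>0$ such that, for every sufficiently small $\alpha$, some gradient estimates satisfying Assumption 2 yield, for all $k$,*
$$\mathbb P[m_k\le\beta']\le\begin{cases}\alpha^{-3}e^{-\nu/\alpha}&\text{if }M_1>0,\\ k\,e^{-\nu/\alpha}&\text{if }M_1=0.\end{cases}$$

*Proof.* For $y\in(0,\beta)$, let $Z_y$ equal $-a$ with probability $\pi_y=(\beta-y)/(\beta+a)$, and otherwise be distributed as $X_\beta$ from Example 2.1. Then $\mathbb E[Z_y]=y$ and $\mathbb E[\phi(Z_y)]=-\pi_y$, while $\operatorname{Var}(Z_y)\to V(\beta)$ as $y\uparrow\beta$. We can therefore fix $\beta'<y_-<y_+<\beta$ such that $\operatorname{Var}(Z_y)\le v(y)$ on $[y_-,y_+]$.

Let $H=\max\{1,s_\beta\}$, which bounds $|\phi(Z_y)|$, and let $\ell=\pi_{y_+}/(2H^2)$. Since $\ell H\le1$ and $e^t\le1+t+t^2$ for $|t|\le1$,
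$$\mathbb E\big[e^{\ell\phi(Z_y)}\big]\le1-\ell\pi_{y_+}+\ell^2H^2=1-\ell^2H^2\quad\text{for }y\in[y_-,y_+].\tag{3.16}$$

Write $y_k=cx_k=\nabla f(x_k)$, so that $y_{k+1}=y_k-c\alpha\phi(g_k)$, and start from $y_1=y_+$. Given $y_k=y$, draw $g_k$ as follows.

- If $y\in[y_-,y_+]$, let $g_k$ be distributed as $Z_y$.
- If $M_1>0$ and $y\in[-\beta,y_-)$, set $J=b(y_+-y)/(c\alpha)$. Let $g_k=-J$ with probability $\alpha^3$, and $g_k=y+\alpha^3(J+y)/(1-\alpha^3)$ otherwise.
- In all other cases, let $g_k=y$.

The second rule is unbiased. Its variance is $\alpha^3(J+y)^2/(1-\alpha^3)=O(\alpha)$, uniformly in $y$. Thus Assumption 2 holds for small $\alpha$. For such $\alpha$ we also have $J\ge b$, so the outcome $-J$ gives $y_{k+1}=y_+$.

When $M_1>0$ and $\alpha$ is small, the iterates remain in $[-\beta,\infty)$. Indeed, from $y\ge y_-$ the next iterate is positive. Under the second rule, the likelier outcome is $y+O(\alpha^2)$. It increases the iterate if $y\le-\beta/2$, and otherwise moves it by $O(\alpha)$.

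Now define
$$U(y)=\min\Big\{1,\ \exp\Big(-\frac{\ell(y-y_-)}{c\alpha}\Big)\Big\},\qquad\bar y=\frac{y_-+y_+}2,\qquad\nu=\frac{\ell(y_+-y_-)}{2c},$$
so that $U(y)\le e^{-\nu/\alpha}$ for $y\ge\bar y$. For small $\alpha$, there are three possibilities.

- If $y_k>y_+$, then $y_{k+1}\ge(1-c\alpha\gamma_1)y_+\ge\bar y$, so $U(y_{k+1})\le e^{-\nu/\alpha}$.
- If $y_k\in[y_-,y_+]$, then $U(y_{k+1})\le U(y_k)e^{\ell\phi(g_k)}$. By (3.16), $\mathbb E_k[U(y_{k+1})]\le(1-\alpha^3)U(y_k)$.
- If $y_k<y_-$, then $U(y_{k+1})\le1=U(y_k)$. When $M_1>0$, the jump to $y_+$ improves this to $\mathbb E_k[U(y_{k+1})]\le1-\alpha^3+e^{-\nu/\alpha}$.

In every case,
$$\mathbb E_k[U(y_{k+1})]\le\big(1-\alpha^3\mathbf 1_{M_1>0}\big)U(y_k)+e^{-\nu/\alpha}.$$
Since $U(y_1)\le e^{-\nu/\alpha}$ and $\mathbb P[m_k\le\beta']\le\mathbb E[U(y_k)]$, the result follows by induction. ∎

We now show that neither the stepsize range nor the limiting accuracy in Theorem 3.6 can be improved.

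**Theorem 3.8.** *Let $\gamma_1>\gamma_2>0$ be arbitrary.*

*(a) $\mathcal G(\alpha)$ is finite if and only if $\alpha<2/(\gamma_2LM_2)$.*

*(b) Let $M_1>0$ and $r_\circ=\sup\{\beta\in(0,d):V(\beta)<v(\beta)\}$. Then*
$$\frac{r_\circ^2}{2c}\le\liminf_{\alpha\downarrow0}\mathcal G(\alpha)\le\limsup_{\alpha\downarrow0}\mathcal G(\alpha)\le\frac{r_*^2}{2c}.$$

*(c) For each $(\gamma_1,\gamma_2,M_2)$, for all but finitely many $M_1$, and for all $M_1$ if $M_2=1$,*
$$\lim_{\alpha\downarrow0}\mathcal G(\alpha)=\frac{r_*^2}{2c}.$$

*Proof.* (a) If $\alpha<2/(\gamma_2LM_2)$, apply Theorem 3.6 with $(r,\theta,\gamma)=(d,1,\gamma_2)$. Otherwise, take $f(x)=\frac12Lx^2$. Let $g_k=M_2Lx_k$ with probability $1/M_2$, and $g_k=0$ otherwise. Assumptions 1–3 hold. Each iteration either leaves $x_k$ unchanged or multiplies it by $1-\alpha wLM_2\le-1$ for some $w\ge\gamma_2$. Hence $G_k\ge G_1$ for all $k$, and $G_1$ is arbitrary.

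(b) For any $r>r_*$, Lemma 3.4(d) and Theorem 3.6 give $\limsup_{\alpha\downarrow0}\mathcal G(\alpha)\le r^2/(2c)$. For any $\beta'\in(0,r_\circ)$, Lemma 3.7 gives
$$\mathcal G(\alpha)\ge\big(1-\alpha^{-3}e^{-\nu/\alpha}\big)\frac{\beta'^2}{2c}$$
for small $\alpha$. Let $\alpha\downarrow0$, and then let $r\downarrow r_*$ and $\beta'\uparrow r_\circ$.

(c) Let $W(\beta)=V(\beta)-(M_2-1)\beta^2$. Suppose that $M_1>0$ and $r_\circ<r_*$. Then $W\ge M_1$ on $(r_\circ,d)$ and $W(r_*)=M_1$, so $M_1$ is the value of $W$ at an interior local minimizer. By (2.2), $W$ consists of finitely many nonconstant rational pieces, so it has finitely many such minimizers. It has none if $M_2=1$, since $V$ is increasing. In the remaining case $(M_1,M_2)=(0,1)$, we have $r_*=0$, and the upper bound from Theorem 3.6 suffices. ∎

### 3.3 P-L Condition and Strong Growth

We next consider $M_1=0$, which is known as the strong growth condition. If $\lambda>1$, then
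$$V(d/2)=\frac{d^2}{4\rho^2}<v(d/2),\tag{3.17}$$
so the expected step can point uphill at intermediate gradient norms. Nevertheless, the algorithm always converges to the optimal value when $\alpha$ is small. The threshold $\lambda=1$ governs only the speed.

**Theorem 3.9.** *Suppose that Assumptions 1, 2, and 3 hold with $M_1=0$.*

*(a) If $\lambda<1$ and $\alpha\le\gamma_2(1-\lambda)/(\gamma_1^2LM_2)$, then, for all $k$,*
$$\mathbb E[G_k]\le\big(1-\tfrac12c\alpha\gamma_2(1-\lambda)\big)^{k-1}G_1.$$

*(b) Let $\gamma_1>\gamma_2>0$ be arbitrary and $\alpha\le\gamma_2/(2\gamma_1^2LM_2)$. Define $\underline m=2a/M_2$, $\ell=4d^2/(\gamma_2\underline m^4)$, and $N=\exp\big(2\ell d^2/(c\alpha)\big)$. Then, for all $k$,*
$$\mathbb E[G_k]\le(1+N)\Big(1-\frac{c\alpha\gamma_2}{2(1+N)}\Big)^{k-1}G_1.$$

*(c) Let $\lambda>1$ and $f(x)=\frac12cx^2$. There exist $x_1$ and $\nu>0$ such that, for every sufficiently small $\alpha$, some gradient estimates satisfying Assumption 2 yield*
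$$\mathbb E[G_k]\ge\frac{d^2}{64c}\quad\text{for all }k\le\tfrac12e^{\nu/\alpha}.$$

*Proof.* For (a), apply Theorem 3.6 with $(r,\theta,\gamma)=(0,1-\lambda,\gamma_1)$, which gives $\eta\le\frac12$ and $\Delta=0$. For (c), use (3.17) and apply Lemma 3.7 with $\beta=d/2$ and $\beta'=d/4$.

For (b), let $Y=\nabla f(x_k)^TT(g_k)-\frac12\alpha L\|T(g_k)\|^2$, so that $G_{k+1}\le G_k-\alpha Y$. The stepsize condition gives $\frac12\alpha L\,\mathbb E_k[\|T(g_k)\|^2]\le\frac14\gamma_2m_k^2$. Since $(\nabla f(x_k)^TT(g_k))_+\ge\gamma_2\nabla f(x_k)^Tg_k$, it follows that
$$\mathbb E_k[Y_+]\ge\tfrac34\gamma_2m_k^2.\tag{3.18}$$

Let $\chi$ be the indicator of the event $\underline m<m_k<2d$. If $\chi=0$, then $B_k\le m_k/2$ by Lemma 3.1, so $D_k\ge\frac12\gamma_2m_k^2$ by (3.6). In any case, $D_k\ge\gamma_2m_k(m_k-d)\ge\frac12\gamma_2(m_k^2-d^2)$. Therefore
$$\mathbb E_k[Y]\ge\tfrac14\gamma_2m_k^2-\tfrac12\gamma_2d^2\chi.\tag{3.19}$$
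By (3.18), Jensen's inequality, and the choice of $\ell$, we have $\frac12\ell\,\mathbb E_k[Y_+^2]\ge\frac98\gamma_2d^2\chi$. With (3.19), this gives
$$\mathbb E_k\big[Y+\tfrac12\ell Y_+^2\big]\ge\tfrac12\gamma_2d^2\chi.\tag{3.20}$$

Consider the increasing function $\Psi(t)=t+(\alpha N/\ell)(1-e^{-\ell t/\alpha})$. The inequality $e^t-1\ge t+\frac12t_+^2$ yields
$$\Psi(G_{k+1})-\Psi(G_k)\le-\alpha Y-\alpha Ne^{-\ell G_k/\alpha}\big(Y+\tfrac12\ell Y_+^2\big).$$
If $\chi=1$, then $G_k\le2d^2/c$ by Assumption 3, so $Ne^{-\ell G_k/\alpha}\ge1$. Thus, for either value of $\chi$, inequalities (3.19) and (3.20) give
$$\mathbb E_k[\Psi(G_{k+1})]\le\Psi(G_k)-\tfrac14\alpha\gamma_2m_k^2\le\Psi(G_k)-\tfrac12c\alpha\gamma_2G_k.$$
Since $t\le\Psi(t)\le(1+N)t$ for $t\ge0$, part (b) follows by induction. ∎

For $M_1=0$, the parameter restriction in [5] reads $\rho(2\sqrt{M_2}-1)<1$, and the one in [2] is more stringent. Part (a) needs only $\rho\sqrt{M_2-1}<1$, which holds for all $(\gamma_1,\gamma_2)$ when $M_2\le2$. Part (c) shows that this threshold is sharp, and that the exponential dependence on $1/\alpha$ in part (b) is necessary in general.

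### 3.4 P-L Condition and Sublinearly Diminishing Stepsizes

Now let the stepsize and the normalization parameters depend on $k$. In [5, Theorems 2 and 3], an $O(1/k)$ rate is obtained either with $\gamma_{1,k}-\gamma_{2,k}=O(1/k)$ or with mini-batch sizes of order $k^2$. Our estimates relax these requirements to $O(1/\sqrt k)$ and $\sqrt k$, respectively.

**Theorem 3.10.** *Under Assumptions 1, 2, and 3, suppose that $0<\underline\gamma\le\gamma_{2,k}<\gamma_{1,k}\le\overline\gamma$ and*
$$\alpha_k=\frac4{c\underline\gamma(k+k_0)},\quad\text{where}\quad k_0\ge\frac{8\overline\gamma^2LM_2}{c\underline\gamma^2}.$$
*Suppose also that, for some constant $C$, one of the following holds for all $k$:*

- *(i) $\gamma_{1,k}-\gamma_{2,k}\le C\sqrt{\alpha_k}$;*
- *(ii) $\mathbb E_k[\|g_k-\nabla f(x_k)\|^2]\le C\sqrt{\alpha_k}$.*

*Then $\mathbb E[G_k]=O(1/k)$.*

*Proof.* Lemma 3.4 concerns a single iteration, so it may be applied with the parameters of iteration $k$. Under (i), use part (a). Under (ii), use part (b) with $(M_1,M_2)$ replaced by $(C\sqrt{\alpha_k},1)$, together with the first bound in Lemma 3.1. In both cases we obtain an admissible pair $(r_k,1)$ with $r_k^2=O(\alpha_k)$. Then (3.9) gives
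$$D_k\ge\tfrac12\underline\gamma m_k^2-\tfrac34\overline\gamma r_k^2.$$
The choice of $k_0$ ensures that $\frac12\alpha_kL\overline\gamma^2M_2\le\frac14\underline\gamma$. With $j=k+k_0$, it follows from (3.1) and Assumption 3 that, for some constant $C'$,
$$\mathbb E_k[G_{k+1}]\le G_k-\tfrac14\underline\gamma\alpha_km_k^2+\frac{C'}{j^2}\le\Big(1-\frac2j\Big)G_k+\frac{C'}{j^2}.$$
Let $C''=\max\{C',(1+k_0)G_1\}$. The bound $\mathbb E[G_k]\le C''/j$ holds for $k=1$. If it holds for $k$, then $\mathbb E[G_{k+1}]\le C''(j-1)/j^2\le C''/(j+1)$, which completes the induction. ∎

### 3.5 No P-L Condition and Constant Parameters

Without the P-L condition, the same radius controls the smallest gradient norm encountered.

**Theorem 3.11.** *Under Assumptions 1 and 2, let $(r,\theta)$ be admissible, let $\gamma\in[\gamma_2,\gamma_1]$, and suppose that (3.11) holds. Then, for all $K\ge1$,*
$$\mathbb E\Big[\min_{k\le K}\|\nabla f(x_k)\|^2\Big]\le\frac{r^2}{(1-\eta)^2}+\frac{\alpha LA}{\gamma_2\theta(1-\eta)}+\frac{2G_1}{K\alpha\gamma_2\theta(1-\eta)}.$$

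*Proof.* Let $\hat r^2$ be the sum of the first two terms on the right, and let $\zeta=\frac12\alpha\gamma_2\theta(1-\eta)$. If $m_k>\hat r$, then $m_k>r$. In that case, (3.1), (3.7), (3.9), and Young's inequality give
$$\mathbb E_k[G_{k+1}]\le G_k-\alpha\gamma_2\theta\big((1-\eta)m_k^2-rm_k\big)+\tfrac12\alpha^2LA\le G_k-\zeta(m_k^2-\hat r^2).$$
Let $I_k$ be the indicator of the event that $m_j>\hat r$ for all $j\le k$. Since $I_{k+1}\le I_k$ and $G_{k+1}\ge0$,
$$\zeta\,\mathbb E[I_k(m_k^2-\hat r^2)]\le\mathbb E[I_kG_k]-\mathbb E[I_{k+1}G_{k+1}].$$
For each $k\le K$, we have $I_k(m_k^2-\hat r^2)\ge\min_{j\le K}m_j^2-\hat r^2$. Summing over $k\le K$ proves the result. ∎

With $\alpha=K^{-1/2}$, the bound tends to $r^2$ as $K\to\infty$, for any $r>r_*$. When $M_1>0$ and $r_\circ=r_*$, Lemma 3.7 and a union bound over $k\le K$ show that no limit smaller than $r_*^2$ can be guaranteed.

## 4 Numerical Comparison

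The table evaluates the bounds on the asymptotic gap in the limit $\alpha\to0$, for $c=1$ and $(\gamma_1,\gamma_2)=(4,1)$. The entries come from the formulas, not from simulation. A dash means that the hypotheses of the result fail.

| $M_1$ | $M_2$ | Bound (1.1) from [5] | Bound (1.3) from [2] | Exact worst case $r_*^2/(2c)$ |
|---|---|---|---|---|
| $10^{-4}$ | $1$ | $1.52\times10^{-2}$ | $1.5\times10^{-3}$ | $5\times10^{-9}$ |
| $10^{-2}$ | $1$ | $0.176$ | $0.15$ | $5\times10^{-5}$ |
| $1/4$ | $1$ | $3$ | $3.75$ | $1/32$ |
| $9/8$ | $1$ | – | $16.9$ | $1/8$ |
| $7/8$ | $2$ | – | – | $1/8$ |
| $\to\infty$ | $1$ | – | $\to\infty$ | $\to9/32$ |

The first two rows show the quadratic dependence on small variances. The last row shows that the error that persists as $\alpha\to0$ never exceeds $d^2/(2c)$, however large the noise.

## 5 Conclusion

TRish needs no restriction on its normalization parameters to converge linearly to a neighborhood of the optimal value. Its range of stable stepsizes depends on $\gamma_2$ but not on $\gamma_1$. Its worst-case limiting accuracy is determined by the explicit function $V$ and is approached on scalar quadratics. Under strong growth it converges to the optimal value, with a sharp change in speed at $\lambda=1$.

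We have not determined the optimal dependence of $\mathcal G(\alpha)$ on $\alpha$ beyond its limit. Also open are the limit at the finitely many exceptional values $M_1>0$ in Theorem 3.8, the worst-case rate at $\lambda=1$, and the extension to the second-order algorithm of [6].
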